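# Sparsification Errors Average Out: Sharp Rates for Parallel TopK SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

In TopK SGD, each of $P$ nodes transmits the $K$ largest of its $n$ accumulated gradient components and keeps the others for later. Alistarh et al. proved that this method converges, and later work sharpened their rates. The best rates known still contain a noise term, caused by sparsification, that does not decrease when nodes are added.

We show that this term disappears for the unmodified algorithm when the noise is symmetric and unimodal in each coordinate, with comparable scales. More generally, the symmetric part of the variance is divided by $P$, and only the remainder is paid in full. For smooth non-convex objectives and homogeneous data, linear speedup then begins after order $P(n/K)^2$ steps instead of $P^3(n/K)^2$. For strongly convex, possibly non-smooth objectives, we obtain the analogous gain, at every accuracy and with exponentially decaying failure probability. The non-convex rate is tight for the algorithm, and bounded variance alone does not imply it.

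## 1 Introduction

Data-parallel stochastic gradient descent (SGD) minimizes a function $f:\mathbb R^n\to\mathbb R$ by the iteration

$$x_t=x_{t-1}-\frac{\alpha}{P}\sum_{p=1}^P\tilde G^p_t(x_{t-1}),$$

where node $p$ supplies the stochastic gradient $\tilde G^p_t$. Using $P$ nodes reduces the variance from $\sigma^2$ to $\sigma^2/P$, at the price of $n$ transmitted numbers per node and step. TopK SGD lowers this price by sending only $K$ components, chosen by magnitude, and storing the rest as a local error [2, 16].

Alistarh et al. [1] analyzed this method under an assumption that compares local and global top-$K$ selection along the run. Their main theorem concerns strongly convex $f$. It bounds by $O(1/T)$ the probability of missing a ball around the optimum for $T$ steps, provided the ball is not too small. They also give a non-convex guarantee for $K>n/2$.

Later analyses removed these restrictions for smooth objectives. Suppose that $f$ is $L$-smooth with initial gap $\Delta$, and that the data are homogeneous. The best bound we know on the average squared gradient norm is [17, 19]

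$$O\left(\sqrt{\frac{L\Delta\sigma^2}{PT}}+\left(\sqrt{\frac nK}\,\frac{L\Delta\sigma}{T}\right)^{2/3}+\frac nK\,\frac{L\Delta}{T}\right).\tag{1}$$

The middle term does not involve $P$, because the average of the local errors is bounded as if they all pointed in the same direction. Cancellation is hard to prove: selection is discontinuous, the errors have long memory, and the nodes interact through the model.

**Contribution.** We prove that the errors do cancel, to the extent that the noise is symmetric.

- Under a noise condition (Assumption 1), we replace $\sigma^2$ in the sparsification term by $\sigma^2/P+\omega^2$, where $\omega^2$ is the variance of an arbitrary non-symmetric remainder. For isotropic Gaussian noise, among others, this deletes the middle term of (1) with no logarithmic loss. The iteration complexity improves by a factor of up to $\sqrt P$.
- We strengthen the main theorem of [1] (Theorem 1). The new bound needs no assumption on the run, holds at every accuracy, and decays exponentially in $T$. These three improvements use only second moments. Under Assumption 1, the bound also benefits from cancellation.
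- We prove matching lower bounds for the algorithm in the non-convex case (Theorem 3). The two remaining terms of (1) are necessary under symmetric noise. The middle term is necessary if only the variance is bounded, so some condition on the noise is unavoidable.

The main idea is to condition on the transmitted messages. The local errors then become independent. Each unsent component becomes a random walk confined to symmetric intervals, and a reflection argument bounds its mean by the drift it has accumulated since it was last sent.

**Related Work.** We group the closest results by the algorithm they study.

**Error Feedback.** Analyses based on the contraction property of TopK appear in [6, 13, 17, 18, 19]. Berg Thomsen et al. [4] derive optimal step sizes and Lyapunov functions, with guarantees independent of the number of nodes. The closest result to ours is due to Stich [17], who removes the middle term of (1) for *linear* compressors. That argument does not apply when each node selects its own largest components.

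**Modified Algorithms.** Momentum variants of EF21 [8] and EControl [9] tolerate arbitrary heterogeneity, but their bounds keep noise terms that do not decrease with $P$. NEOLITHIC [11] attains the two-term rate up to logarithms without symmetry, using large batches and many communication rounds per update. For non-smooth objectives see [12, 13, 20]. In particular, Yang et al. [20] obtain the strongly convex rate $O(n/(KT))$ for a different algorithm, assuming bounded stochastic subgradients. Our improvements concern TopK SGD itself.

**Analytic Techniques.** We take the auxiliary sequence and the descent arguments from [1, 18, 19]. Bernstein et al. [5] used symmetric unimodal noise to obtain a speedup for majority-vote signSGD, which has no memory. Independence given the messages is the rectangle property from communication complexity [14]. The reflection comparison borrows the idea of the moving-plane method [10]. To our knowledge, these last two tools have not been applied to error feedback.

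## 2 Preliminaries

**Background and Assumptions.** Let $f=\frac1P\sum_pf_p$, let $1\le K<n$, and put $\delta=K/n$. Norms are Euclidean, and a bar denotes an average over nodes. The letter $C$ denotes an absolute constant that may change between occurrences.

Each call $\tilde G_t^p(x)$ uses fresh independent randomness. Its law may depend on $p$, $t$ and $x$. We assume throughout that, for all $x$,

$$\begin{gathered}\mathbf E\,\tilde G^p_t(x)=\nabla f_p(x),\qquad \mathbf E\|\tilde G^p_t(x)-\nabla f_p(x)\|^2\le\sigma^2+\kappa\|\nabla f(x)\|^2,\\ \frac1P\sum_p\|\nabla f_p(x)-\nabla f(x)\|^2\le\zeta^2.\end{gathered}\tag{2}$$

The setting of [1] has $\zeta=0$. For non-smooth $f$, the $\nabla f_p$ are measurable vector fields whose average $\nabla f$ is a subgradient of $f$.

**Definition 1.** We consider two classes of objectives.

- In the *convex case*, $f$ is $c$-strongly convex with minimizer $x^*$, and
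$$\|\nabla f(x)\|^2\le M^2+2L\,(f(x)-f(x^*))\quad\text{for all }x.\tag{3}$$
- In the *non-convex case*, $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.

Condition (3) holds with $M=0$ for $L$-smooth $f$. It also covers Lipschitz convex losses with a quadratic regularizer. It replaces the global second-moment bound of [1], which no strongly convex function on $\mathbb R^n$ satisfies [15].

Strong convexity gives $\|\nabla f(x)\|^2\ge2c(f(x)-f(x^*))$, so (3) forces $L\ge c$. In both cases $\|\nabla f\|$ grows at most linearly, so all second moments below are finite.

**Convergence.** In the convex case we follow [1] and bound the probability of the event $F_T$ that no iterate up to time $T$ lies in $\{x:\|x-x^*\|^2\le\varepsilon\}$. In the non-convex case we bound the average squared gradient norm.

## 3 The TopK SGD Algorithm

**Algorithm Description.** The map $\mathsf{TopK}$ keeps $K$ entries of largest magnitude and sets the others to zero. Ties are broken by index.

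> **Algorithm 1 (parallel TopK SGD [1]).** Start from $v_0=e^p_0=0$. At step $t\ge1$, node $p$ does the following.
>
> 1. Accumulate $a^p_t=e^p_{t-1}+\alpha\tilde G^p_t(v_{t-1})$.
> 2. Broadcast $m^p_t=\mathsf{TopK}(a^p_t)$ and store $e^p_t=a^p_t-m^p_t$.
> 3. Update $v_t=v_{t-1}-\bar m_t$.

**Analysis Preliminaries.** Write $g_t=\nabla f(v_t)$, and let $\mathcal F_t$ be generated by the samples up to step $t$. The auxiliary sequence $x_t=v_t-\bar e_t$ satisfies

$$x_{t+1}=x_t-\frac\alpha P\sum_p\tilde G^p_{t+1}(v_t).\tag{4}$$

Thus only the *average* error separates the algorithm from SGD. Let $\theta^p_t$ be the smallest magnitude selected by node $p$ at step $t$. Then

$$\|m^p_t\|^2\ge\delta\|a^p_t\|^2,\qquad\|m^p_t\|^2\ge K(\theta^p_t)^2,\qquad\|e^p_t\|^2=\|a^p_t\|^2-\|m^p_t\|^2.\tag{5}$$

### 3.1 An Assumption on the Noise

**Assumption 1.** There are $\omega\ge0$ and $s>0$ such that each call can be represented in law, measurably in $x$, as

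$$\tilde G^p_t(x)=\nabla f_p(x)+Z+X,\qquad\mathbf E\|Z\|^2\le\omega^2+\kappa\|\nabla f(x)\|^2,\qquad\mathbf E\|X\|^2\le\sigma^2,$$

where for every coordinate $i$:

1. given $Z$ and the other coordinates of $X$, the variable $X_i$ has an even density that is non-increasing on $(0,\infty)$;
2. $\Pr(|X_i|\ge s)\ge1/2$.

It follows that $\mathbf E[X\mid Z]=0$ and $\mathbf EZ=0$. When the assumption is in force, $\mathcal F_t$ includes both parts of each sample.

Our results use a waiting time $\tau$ and an error level $\nu$. **They hold with either row of the following table.**

| Hypotheses | $\tau$ | $\nu^2$ |
|---|---|---|
| (2) only | $\dfrac nK$ | $\dfrac nK\sigma^2+\tau^2\zeta^2$ |
| (2) and Assumption 1 | $\max\left\{\dfrac nK,\dfrac{\sigma^2}{Ks^2}\right\}$ | $\dfrac nK\dfrac{\sigma^2}{P}+\tau\omega^2+\tau^2\zeta^2$ |

In both rows we set $\Lambda=\tau+\sqrt{\tau\kappa}+\kappa/P$. We call the noise *balanced* if Assumption 1 holds with $s^2=\Omega(\sigma^2/n)$, $\omega^2=O(\sigma^2/P)$ and $\kappa=\zeta=0$. In that case $\Lambda=O(n/K)$ and $\nu^2=O(n\sigma^2/(KP))$.

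**Discussion.** The assumption concerns a single oracle call, and can be checked without running the algorithm.

- Noise with i.i.d. centered Gaussian, Laplace, uniform or finite-variance Student coordinates is balanced, with $Z=0$. Independence is not required: isotropic multivariate Student noise with finite variance is also balanced.
- The remainder $Z$ may be skewed, discrete or correlated.
- Least squares with standard Gaussian features and Gaussian label noise satisfies the assumption exactly, with $\omega=0$, $\kappa=n+1$ and $\tau=O(n/K)$. See Appendix C.1.
- If some coordinates carry little noise, each node can add independent $N(0,\sigma^2I/n)$ noise to its gradient. This doubles $\sigma^2$, leaves $\omega$ unchanged, and gives $\tau=O(n/K)$, since convolution preserves even unimodality [7].

All proofs are in the appendices.

## 4 Analysis in the Convex Case

**Technical Preliminaries.** The lemmas in this section do not use convexity. Fix $T$, a weight $\lambda\ge1$, and indicators $I_0\ge I_1\ge\cdots$, where $I_t$ is a function of $v_0,\dots,v_t$. For a process $y_t$, write

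$$\Sigma[y_t]=\sum_{t=0}^T\lambda^t\,\mathbf E[I_ty_t].$$

The indicators will stop the analysis when the algorithm succeeds. We start with the standard bound on the individual errors [17, 19], in this stopped form.

**Lemma 1.** *If $\lambda\le1+\delta/4$, then*

$$\Sigma\left[\overline{\|e_t\|^2}\right]\le10\alpha^2\,\Sigma\left[\frac{\sigma^2+\kappa\|g_t\|^2}{\delta}+\frac{\zeta^2+\|g_t\|^2}{\delta^2}\right].$$

Under Assumption 1, let $\mathcal G_t$ be generated by all messages $m^p_k$ and all remainders $Z^p_k$ with $k\le t$. Define the drift $d^p_t=\alpha(\nabla f_p(v_{t-1})+Z^p_t)$. For each node and coordinate, set $D^{p,\pm}_{0,i}=0$ and

$$D^{p,\pm}_{t,i}=\begin{cases}0&\text{if node $p$ sends coordinate $i$ at step $t$},\\ \min\left\{\theta^p_t,\ \max\{0,\,D^{p,\pm}_{t-1,i}\pm d^p_{t,i}\}\right\}&\text{otherwise.}\end{cases}\tag{6}$$

Put $D^p_{t,i}=\max\{D^{p,+}_{t,i},D^{p,-}_{t,i}\}$. This quantity is $\mathcal G_t$-measurable. The symmetric noise is never added to it.

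**Lemma 2.** *Under Assumption 1, the errors $e^1_t,\dots,e^P_t$ are independent given $\mathcal G_t$, and*

$$\left|\mathbf E[e^p_{t,i}\mid\mathcal G_t]\right|\le D^p_{t,i}.$$

The symmetric noise typically causes each coordinate to be sent within $O(\tau)$ steps, which resets (6). Making this precise gives our main estimate.

**Lemma 3.** *There is an absolute constant $C_0$ such that, whenever $\lambda\le1+1/(C_0\tau)$,*

$$\Sigma\left[\|v_t-x_t\|^2\right]\le C_0\,\alpha^2\,\Sigma\left[\nu^2+\Lambda^2\|g_t\|^2\right].$$

**The Convergence Bound.** Lemma 3 yields the following strengthening of [1, Theorem 1 and Corollary 1].

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. In the convex case, let $\varepsilon>0$ and*

$$0<\alpha\le c_0\min\left\{\frac1{L\Lambda},\ \frac{c\varepsilon}{\sigma^2/P+\Lambda M^2+\nu M},\ \frac1\nu\sqrt{\frac{c\varepsilon}L}\right\}.\tag{7}$$

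*Then, for every $T\ge1$,*

$$\Pr(F_T)\le\frac{\|v_0-x^*\|^2}{\varepsilon\,(e^{\alpha cT/2}-1)}.$$

*Moreover, the average $\hat v_T$ of $v_0,\dots,v_T$ with weights proportional to $(1-\alpha c/2)^{-t}$ satisfies*

$$\mathbf Ef(\hat v_T)-f(x^*)\le\frac{c\,\|v_0-x^*\|^2}{3(e^{\alpha cT/2}-1)}+\frac{c\varepsilon}6.$$

**Corollary 1.** *For balanced noise and the largest step allowed by (7), we have $\Pr(F_T)\le\eta$ after*

$$T=O\left(\left(\frac{\sigma^2}{Pc^2\varepsilon}+\frac nK\left(\frac Lc+\frac{M^2}{c^2\varepsilon}\right)\right)\log\left(2+\frac{\|v_0-x^*\|^2}{\varepsilon\eta}\right)\right)$$

*steps.*

No term contains both $\sigma$ and $n/K$, even for non-smooth $f$. For smooth $f$, the bound of [17] has the additional term $\sigma\sqrt{nL/(Kc^3\varepsilon)}$. That term can exceed the sum of the others by a factor of order $\sqrt P$.

## 5 Analysis for the Non-Convex Case

Let $\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbf E\|\nabla f(v_t)\|^2$. Applying Lemma 3 without weights or stopping gives the next result, for every $K$.

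**Theorem 2.** *In the non-convex case, if $0<\alpha\le c_0/(L\Lambda)$, then*

$$\mathcal E_T\le\frac{4\Delta}{\alpha T}+\frac{2L\alpha\sigma^2}P+2C_0L^2\alpha^2\nu^2.$$

**Corollary 2.** *A suitable constant step size gives*

$$\mathcal E_T=O\left(\sqrt{\frac{L\Delta\sigma^2}{PT}}+\left(\frac{L\Delta\nu}T\right)^{2/3}+\frac{L\Delta\Lambda}T\right).$$

*For balanced noise, this is*

$$\mathcal E_T=O\left(\sqrt{\frac{L\Delta\sigma^2}{PT}}+\frac nK\,\frac{L\Delta}T\right).\tag{8}$$

The first term of (8) dominates once $T\ge P(n/K)^2L\Delta/\sigma^2$. In (1), the same conclusion requires $T\ge P^3(n/K)^2L\Delta/\sigma^2$.

## 6 Discussion and Lower Bounds

**The Noise Assumption.** The next theorem shows that (8) is sharp, and that it cannot be derived from (2) alone.

**Theorem 3.** *Let $n\ge4K$, and fix any $P,T\ge1$ and $L,\Delta,\sigma,\alpha>0$. There are instances of the non-convex case, with $f_p=f$ and noise variance at most $\sigma^2$, on which Algorithm 1 behaves as follows.*

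*(a) With additive noise that is uniform on a centered cube,*

$$\mathcal E_T=\Omega\left(\min\left\{L\Delta,\ \sqrt{\frac{L\Delta\sigma^2}{PT}}+\frac nK\frac{L\Delta}T\right\}\right).$$

*(b) With independent, bounded additive noise whose variance may depend on the step,*

$$\mathcal E_T=\Omega\left(\min\left\{L\Delta,\ \left(\sqrt{\frac nK}\frac{L\Delta\sigma}T\right)^{2/3}\right\}\right).$$

In (b), a few noisy coordinates occupy the messages, while all nodes accumulate identical errors on the others.

**The Impact of the Number of Nodes.** Alistarh et al. state that the effect of their constant $\xi$ is divided by $P$. Their Assumption 1 bounds an already averaged difference using $\xi$, whereas the proof of their Lemma 1 uses $\xi/P$ for the same quantity. The stated assumption therefore does not give this factor. Lemma 3 establishes a benefit of this kind from a property of the noise.

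**Limitations.** We treat constant step sizes, and our absolute constants are large. We do not improve the heterogeneity term. Strongly correlated noise must be placed in $Z$, even if it is Gaussian, and then gains nothing. Theorem 3 concerns Algorithm 1 only.

## 7 Conclusions

Under balanced noise, nodes that each select their own largest components achieve the rate previously known for linear compressors. This improvement is invisible to analyses that use only contraction and variance, because their bound is tight in that generality. It remains open whether the errors also cancel for Gaussian noise with general covariance $\succeq\Omega(\sigma^2/n)I$.

## A Analysis for the Convex Case

We use two classical facts. Here $U,U_1,U_2,\dots$ are independent and uniform on $[-1,1]$.

- **Khinchine's representation** [7]. A variable with an even density that is non-increasing on $(0,\infty)$ has the law of $bU$, for some random $b>0$ independent of $U$.
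- **Ball's inequality** [3]. For constants $b_k$, not all zero, the density of $\sum_kb_kU_k$ is at most $(2\sum_kb_k^2)^{-1/2}$.

### A.1 Individual Errors and Their Conditional Means

*Proof of Lemma 1.* By (2), (5) and Young's inequality,

$$\begin{aligned}\mathbf E[\|e^p_{t+1}\|^2\mid\mathcal F_t]&\le(1-\delta)\|e^p_t+\alpha\nabla f_p(v_t)\|^2+\alpha^2(\sigma^2+\kappa\|g_t\|^2)\\&\le(1-\tfrac\delta2)\|e^p_t\|^2+\alpha^2\left(\tfrac2\delta\|\nabla f_p(v_t)\|^2+\sigma^2+\kappa\|g_t\|^2\right).\end{aligned}$$

Average over $p$, using $\frac1P\sum_p\|\nabla f_p(v_t)\|^2\le\zeta^2+\|g_t\|^2$. Multiply by $\lambda^{t+1}I_t$, take expectations, and sum over $t<T$. Since $I_{t+1}\le I_t$, $e_0^p=0$, $\lambda(1-\delta/2)\le1-\delta/4$ and $\lambda\le5/4$, rearranging gives the claim. ∎

**Isolating one coordinate.** Fix a node $p$ and a coordinate $i$. Khinchine's representation lets us generate the run as follows, without changing its law. At step $k$, every node draws an independent seed. The seeds and $v_{k-1}$ determine all noise entries except $X^p_{k,i}$, together with a scale $b_k>0$. We then set $X^p_{k,i}=b_kU_k$, where the $U_k$ are independent of all seeds. Since $b_k\ge|X^p_{k,i}|$, the event $b_k\ge s$ has probability at least $1/2$ at every query point.

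*Proof of Lemma 2.* We prove independence by induction. Given $\mathcal G_{t-1}$, the point $v_{t-1}$ is known, and the triples $(e^p_{t-1},Z^p_t,X^p_t)$ are independent over $p$. Passing to $\mathcal G_t$ reveals one function $(Z^p_t,m^p_t)$ of each triple. The triples therefore remain independent, and so do the errors $e^p_t$.

For the mean, isolate $(p,i)$ and drop these indices. Let $\mathcal H_t\supseteq\mathcal G_t$ be generated by all seeds and messages up to step $t$. Say that a density $q$ is *controlled at $D$* if

$$q(z+y)\le q(z-y)\qquad\text{for all }z\ge D,\ y\ge0.\tag{9}$$

Its mean is then at most $D$, because $\int_0^\infty y\,[q(D+y)-q(D-y)]\,dy\le0$.

We claim that the law of $e_t$ given $\mathcal H_t$ is either the point mass at $0$, or has a density controlled at $D_t^+$. This holds for $t=0$. For the induction step, condition on $\mathcal H_{t-1}$ and the seeds of step $t$. Every accumulated entry at every node is then known, except

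$$a_t=e_{t-1}+d_t+\alpha b_tU_t.$$

Let $h$ be the density of $\alpha b_tU_t$. If $e_{t-1}$ is identically zero, then $a_t$ has density $h(\cdot-d_t)$, which is controlled at $d_t$. Otherwise $e_{t-1}+d_t$ has a density $q$ controlled at $D^+_{t-1}+d_t$. For $z\ge D^+_{t-1}+d_t$ and $y\ge0$,

$$(q*h)(z-y)-(q*h)(z+y)=\int_0^\infty[q(z-u)-q(z+u)]\,[h(y-u)-h(y+u)]\,du\ge0.$$

In both cases, $a_t$ has a density controlled at $D^+_{t-1}+d_t$.

Let $\theta$ be the $K$-th largest magnitude among the other entries at node $p$. If $|a_t|>\theta$, the coordinate is sent and $e_t=0$. Otherwise $\theta_t=\theta$, and up to a null event the new messages reveal only that $|a_t|<\theta$.

Restricting a density to $(-\theta,\theta)$ preserves (9) at each $z\ge0$, because $|z-y|\le z+y$. It also makes (9) trivial at each $z\ge\theta$. The restricted density is therefore controlled at the value $D_t^+$ in (6), which proves the claim.

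Thus $\mathbf E[e_t\mid\mathcal H_t]\le D_t^+$. The same argument for $-e_t$ gives the lower bound $-D_t^-$. Both bounds are $\mathcal G_t$-measurable, so the tower property completes the proof. ∎

### A.2 The Average Error

For the first row of the table, Lemma 3 follows from Lemma 1 and $\|\bar e_t\|^2\le\overline{\|e_t\|^2}$. In this subsection we therefore impose Assumption 1.

**Rescaling.** Divide $a,e,m,\theta,d,D$ by $\alpha\sigma/\sqrt\delta$, and divide $Z,X,b$ by $\sigma/\sqrt\delta$. We keep the same letters and omit the node index until we average. Then

$$a_k=e_{k-1}+\mu_k+Z_k+X_k,\qquad\mu_k=\frac{\sqrt\delta}\sigma\nabla f_p(v_{k-1}),\qquad d_k=\mu_k+Z_k.$$

Now $\mathbf E[\|X_k\|^2\mid\mathcal F_{k-1}]\le\delta$, and $b_k\ge(n\tau)^{-1/2}$ with probability at least $1/2$ at every query point.

**Windows.** Fix

$$R=2\cdot10^4,\qquad\epsilon_0=10^{-7},\qquad\gamma=(1+\delta/4)^{-1}.$$

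Since $\tau\ge1/\delta$, there is an integer $w=O(\tau)$ such that, with $W=2w$,

$$\frac4w+2\sqrt2\,R\sqrt{\frac\tau w}\le\epsilon_0,\qquad\gamma^w\le\frac12,\qquad2\gamma^W\le\epsilon_0.$$

The *window* of a time $t\ge1$ consists of the steps $t_0<k\le t$, where $t_0=\max\{0,t-W\}$. Unless indicated otherwise, sums over $k$ range over this window. Put

$$\Theta_t=\sqrt n\min_{t-w<k\le t}\theta_k\quad\text{if }t>W,\qquad\Theta_t=0\quad\text{if }t\le W.$$

We first show that a coordinate rarely waits through a window in which the threshold becomes low.

**Lemma 4.** *Let $t>W$. For each node and coordinate $i$,*

$$\Pr\left(i\text{ is not sent in the window, and }\Theta_t\le R\ \middle|\ \mathcal F_{t_0}\right)\le\epsilon_0.$$

*Proof.* Isolate $(p,i)$ and condition on all randomness up to step $t_0$. Consider a second run with the same randomness, in which node $p$, after step $t_0$, selects its top $K$ among the coordinates other than $i$.

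During the window, the messages, thresholds $\hat\theta_k$, drifts $\hat d_k$ and scales $\hat b_k$ of this run are functions of the seeds alone. They do not depend on the new variables $U_k$. If the true run does not send $i$ during the window, the two runs coincide there.

Let $k^*$ be the first minimizer of $\hat\theta_k$ over $t-w<k\le t$. The event in the lemma implies

$$\left|e_{t_0,i}+\sum_{k=t_0+1}^{k^*}\left(\hat d_{k,i}+\hat b_kU_k\right)\right|\le\frac R{\sqrt n}.\tag{10}$$

Each of the first $w$ steps has $\hat b_k\ge(n\tau)^{-1/2}$ with conditional probability at least $1/2$. The associated centered martingale has variance at most $w/4$. By Chebyshev's inequality, at least $w/4$ of these steps have this property, except with probability $4/w$.

Condition on seeds for which this happens. Then $k^*$ is fixed and $\sum_{k\le k^*}\hat b_k^2\ge w/(4n\tau)$. By Ball's inequality, (10) has probability at most $2\sqrt2R\sqrt{\tau/w}$. ∎

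Let $\beta_t=\|D_t\|$, and define the vector $H_t$ by

$$H_{t,i}=\max_{t_0\le j\le t}\left|\sum_{k=j+1}^td_{k,i}\right|.$$

Iterating $D^\pm_{k,i}\le\max\{0,D^\pm_{k-1,i}\pm d_{k,i}\}$ gives $D_{t,i}\le D_{j,i}+H_{t,i}$ for every $j\in[t_0,t]$. We apply this with $j=t_0$, with a step at which $i$ is sent, and with the step attaining $\Theta_t$. The result is

$$\beta_t\le\min\{\rho_t\beta_{t_0},\Theta_t\}+\|H_t\|.\tag{11}$$

Here $\rho_t\beta_{t_0}$ is the norm of $D_{t_0}$ restricted to the coordinates not sent in the window, and $\rho_t=0$ if $\beta_{t_0}=0$. For $t\le W$, (11) holds because $D_0=0$. We have $0\le\rho_t\le1$, and Lemma 4 gives

$$\mathbf E[\rho_t^2\,\mathbf 1\{\Theta_t\le R\}\mid\mathcal F_{t_0}]\le\epsilon_0.\tag{12}$$

Next we show that high thresholds do not persist, since they drain the stored error.

**Lemma 5.** *For each node and $t\ge1$, there are $\mathcal F_t$-measurable variables $J_t\ge\|H_t\|$ and $Y_t$ with the following properties. Set $\Gamma_0=0$ and $\Gamma_t=\sqrt{1+\|e_t\|^2}+\Theta_t+J_t$. Then*

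$$\Gamma_t\le\epsilon_0\Gamma_{t_0}+10+3J_t+2Y_t,\qquad\mathbf E[Y_t^2\mid\mathcal F_{t_0}]\le2,\tag{13}$$

$$\begin{aligned}\mathbf E[I_tJ_t^2]&\le C\sum_k\mathbf E\left[I_{k-1}\left(W\|\mu_k\|^2+\|Z_k\|^2\right)\right],\\ \mathbf E[I_t\bar Y_t^2]&\le\frac\delta P\sum_k\gamma^{2(t-k+1)}\,\mathbf EI_{k-1}.\end{aligned}\tag{14}$$

*Proof.* For $t_0\le k\le t$, define

$$Q_k=\sum_{j=t_0+1}^k\mathbf E[\|Z_j\|^2\mid\mathcal F_{j-1}],\qquad q_k=\sqrt{1+Q_k},\qquad\phi_k(x)=\sqrt{q_k^2+\|x\|^2}.$$

The function $\phi_k$ is determined before step $k$. It is $1$-Lipschitz and has Hessian at most $I/q_k$. Put $N_k=\phi_k(e_k)$ and $A_k=\phi_k(a_k)$.

*Accumulation.* Consider the two increments

$$\phi_k(e_{k-1}+Z_k)-\phi_k(e_{k-1}),\qquad\phi_k(e_{k-1}+Z_k+X_k)-\phi_k(e_{k-1}+Z_k).$$

Given $\mathcal F_{k-1}$, the first has mean at most $(q_k^2-q_{k-1}^2)/(2q_k)\le q_k-q_{k-1}$. The second has mean at most $\delta/2$, because $\mathbf E[X_k\mid\mathcal F_{k-1},Z_k]=0$.

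Let $y'_k$ and $y_k$ be these increments minus their conditional means. By the Lipschitz property, their conditional variances are at most $\mathbf E[\|Z_k\|^2\mid\mathcal F_{k-1}]$ and $\delta$, respectively. Since $\phi_k(e_{k-1})\le N_{k-1}+q_k-q_{k-1}$, we obtain

$$A_k\le N_{k-1}+\|\mu_k\|+2(q_k-q_{k-1})+\frac\delta2+y_k+y'_k.$$

*Selection.* Let $h_k=(q_k^2+\|m_k\|^2/\delta)^{1/2}$. By (5), $h_k\ge A_k\ge N_k$ and $h_k\ge\sqrt n\,\theta_k$. Hence

$$A_k-N_k=\frac{\|m_k\|^2}{A_k+N_k}\ge\frac{\delta(h_k^2-q_k^2)}{2h_k}\ge\frac\delta2(h_k-q_k)\ge\frac\delta4\left(N_k+\sqrt n\,\theta_k\right)-\frac\delta2q_k.$$

Combining the last two displays gives

$$\gamma^{-1}N_k+\frac\delta4\sqrt n\,\theta_k\le N_{k-1}+\|\mu_k\|+2(q_k-q_{k-1})+\delta q_t+y_k+y'_k.\tag{15}$$

*Summation.* Define

$$Y_t=\sum_k\gamma^{t-k+1}y_k,\qquad J_t=\|H_t\|+\sum_k\|\mu_k\|+6\sqrt{Q_t}+\left|\sum_k\gamma^{t-k+1}y'_k\right|.$$

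Multiply (15) by $\gamma^{t-k+1}$ and sum over the window. We have $\sum_{j\ge1}\gamma^j=4/\delta$, $\frac\delta4\sum_{j=1}^w\gamma^j=1-\gamma^w\ge\frac12$, and $q_t\le1+\sqrt{Q_t}$. Therefore

$$N_t+\tfrac12\Theta_t\le\gamma^{t-t_0}N_{t_0}+4+J_t+Y_t.$$

Now $\Gamma_t\le2N_t+\Theta_t+J_t$. If $t>W$, then $N_{t_0}\le\Gamma_{t_0}$ and $2\gamma^W\le\epsilon_0$. If $t\le W$, then $N_{t_0}=1$. This proves the first part of (13). The second part follows from $\delta\sum_{j\ge1}\gamma^{2j}\le2$.

*Moments.* On $\{I_t=1\}$, we may insert the predictable factor $I_{k-1}$ into the $k$-th summand of every sum above. Also,

$$\|H_t\|\le\sum_k\|\mu_k\|+2\left(\sum_i\max_{t_0\le j\le t}\left|\sum_{k=t_0+1}^jZ_{k,i}\right|^2\right)^{1/2}.$$

Cauchy–Schwarz, Doob's $L^2$ inequality in each coordinate, and orthogonality of martingale increments give the first bound in (14). Given $\mathcal F_{k-1}$, the variables $y_k$ at different nodes are independent and centered. Their average thus has conditional variance at most $\delta/P$, which gives the second bound. ∎

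*Proof of Lemma 3.* We combine (11) and (13) in one potential,

$$V_t=\min\{\beta_t\sqrt{\Gamma_t},\ \Gamma_t\}.$$

For $t\ge1$ we have $\Gamma_t\ge1$, and (11) gives $\beta_t\le\Gamma_t$. Hence $\beta_t\le V_t\le\Gamma_t$, and this also holds at $t=0$.

*Step 1: contraction at one node.* We claim that

$$V_t\le u_tV_{t_0}+19J_t\sqrt{\Gamma_t},\qquad u_t=\left(R\rho_t^2\,\mathbf 1\{\Theta_t\le R\}+6\epsilon_0+\frac{144Y_t^2}R\right)^{1/2}.\tag{16}$$

By (11), $V_t\le V'+J_t\sqrt{\Gamma_t}$, where $V'=\min\{\rho_t\beta_{t_0}\sqrt{\Gamma_t},\Gamma_t\}$.

If $\Gamma_t\le R$, then $\Theta_t\le R$ and $V'\le\sqrt R\,\rho_tV_{t_0}\le u_tV_{t_0}$.

If $\Gamma_t>R$, then (13) gives $\Gamma_t/2\le\epsilon_0\Gamma_{t_0}+3J_t+2|Y_t|$. One of three cases therefore occurs.

- If $\Gamma_t\le6\epsilon_0\Gamma_{t_0}$, then $V'\le\sqrt{6\epsilon_0}\,V_{t_0}$.
- If $\Gamma_t\le18J_t$, then $V'\le18J_t\sqrt{\Gamma_t}$.
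- If $\Gamma_t\le12|Y_t|$, then $\sqrt{\Gamma_t}\le\Gamma_t/\sqrt R$ gives $V'\le12|Y_t|R^{-1/2}V_{t_0}$.

This proves (16). By (12) and (13),

$$\mathbf E[u_t^2\mid\mathcal F_{t_0}]\le(R+6)\epsilon_0+\frac{288}R\le\frac1{32}.$$

*Step 2: averaging over nodes.* Put

$$\hat J_t=\left(\overline{J_t^2}\right)^{1/2},\qquad\Xi_t=\max\{\bar\Gamma_t-20,0\},\qquad\Phi_t=\bar V_t+\Xi_t.$$

Averaging (13) gives

$$\Xi_t\le\epsilon_0\Xi_{t_0}+3\hat J_t+2|\bar Y_t|.$$

If $\bar\Gamma_t\le40$, then (16) and Cauchy–Schwarz give $\bar V_t\le\overline{u_tV_{t_0}}+121\hat J_t$. Otherwise $\bar V_t\le\bar\Gamma_t\le2\Xi_t$. In both cases,

$$\Phi_t\le\left(\overline{u_tV_{t_0}}+3\epsilon_0\Xi_{t_0}\right)+130\hat J_t+6|\bar Y_t|.$$

By Minkowski's inequality, the term in parentheses has $L^2$ norm at most $\Phi_{t_0}/\sqrt{32}$ given $\mathcal F_{t_0}$. Since $I_t\le I_{t_0}$,

$$\mathbf E[I_t\Phi_t^2]\le\frac1{16}\mathbf E[I_{t_0}\Phi_{t_0}^2]+C\,\mathbf E\left[I_t(\hat J_t^2+\bar Y_t^2)\right].$$

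Take $C_0$ large enough that $\lambda^W\le2$ and $\lambda\le1+\delta/4$. Multiply by $\lambda^t$, sum over $1\le t\le T$, and apply (14). We have $\Phi_0=0$, each step lies in at most $W$ windows, and $\lambda^t\le2\lambda^{k-1}$ within a window. Hence

$$\Sigma[\Phi_t^2]\le\frac18\Sigma[\Phi_t^2]+C\,\Sigma\left[W^2\,\overline{\|\mu_{t+1}\|^2}+W\,\overline{\|Z_{t+1}\|^2}+\frac1P\right].\tag{17}$$

*Step 3: conclusion.* By Lemma 2 and $\bar\beta_t\le\Phi_t$,

$$\mathbf E[\|\bar e_t\|^2\mid\mathcal G_t]\le\bar\beta_t^{\,2}+\frac1P\,\mathbf E\left[\overline{\|e_t\|^2}\,\middle|\,\mathcal G_t\right],\qquad\text{so}\qquad\Sigma[\|\bar e_t\|^2]\le\Sigma[\Phi_t^2]+\frac1P\Sigma\left[\overline{\|e_t\|^2}\right].$$

Here we used that $I_t$ is $\mathcal G_t$-measurable. Undo the rescaling by multiplying by $\alpha^2\sigma^2/\delta$, and apply (17) and Lemma 1. In the original units,

$$\Sigma[\|\bar e_t\|^2]\le C\alpha^2\,\Sigma\left[\frac{\sigma^2}{\delta P}+\tau\left(\omega^2+\kappa\|g_t\|^2\right)+\tau^2\left(\zeta^2+\|g_t\|^2\right)\right].$$

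Since $\tau^2+\tau\kappa\le\Lambda^2$, this is the claim. ∎

### A.3 The Main Result

*Proof of Theorem 1.* Put $r_t=\|x_t-x^*\|^2$, $\Delta_t=f(v_t)-f(x^*)$ and $\lambda=(1-\alpha c/2)^{-1}$. Since $\alpha c\le\alpha L\le c_0/\tau$, Lemma 3 applies when $c_0$ is small. Strong convexity gives

$$\langle g_t,v_t-x^*\rangle\ge\Delta_t+\frac c2\|v_t-x^*\|^2\ge\Delta_t+\frac c4r_t-\frac c2\|\bar e_t\|^2.$$

Using (2), (4) and $1+\kappa/P\le\Lambda$, we get

$$\mathbf E[r_{t+1}\mid\mathcal F_t]\le\frac{r_t}\lambda-2\alpha\Delta_t+\alpha\mathcal R_t,\qquad\mathcal R_t=c\|\bar e_t\|^2+2\|g_t\|\|\bar e_t\|+\alpha\Lambda\|g_t\|^2+\frac{\alpha\sigma^2}P.$$

Take any admissible indicators with $I_0=1$. Multiply by $\lambda^tI_t$, take expectations, and telescope using $I_{t+1}\le I_t$:

$$\Sigma[2\Delta_t-\mathcal R_t]\le\frac{r_0}{\lambda\alpha}.\tag{18}$$

Let $\mathsf d=\Sigma[\Delta_t]/\Sigma[1]$ and $\mathsf g^2=\Sigma[\|g_t\|^2]/\Sigma[1]$. Lemma 3 and Cauchy–Schwarz, together with $c\le L$ and $\alpha L\Lambda\le1$, give

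$$\frac{\Sigma[\mathcal R_t]}{\Sigma[1]}\le C\left(\frac{\alpha\sigma^2}P+\alpha\Lambda\mathsf g^2+\alpha\nu\mathsf g+L\alpha^2\nu^2\right).$$

By (3), $\mathsf g^2\le M^2+2L\mathsf d$. For small $c_0$ we have $2C\alpha\Lambda L\mathsf d\le\mathsf d/4$. Also, $C\alpha\nu\sqrt{2L\mathsf d}\le\mathsf d/4+2C^2L\alpha^2\nu^2$. Therefore, by (7),

$$\frac{\Sigma[\mathcal R_t]}{\Sigma[1]}\le\frac{\mathsf d}2+C\left(\alpha\left(\frac{\sigma^2}P+\Lambda M^2+\nu M\right)+L\alpha^2\nu^2\right)\le\frac{\mathsf d}2+\frac{c\varepsilon}4.$$

Since $\lambda-1=\lambda\alpha c/2$,

$$\Sigma[1]\ge\mathbf E[I_T]\,\frac{\lambda^{T+1}-1}{\lambda-1}\ge\mathbf E[I_T]\,\frac{2(e^{\alpha cT/2}-1)}{\lambda\alpha c}.$$

Substituting into (18) yields

$$\mathbf E[I_T]\left(\frac32\mathsf d-\frac{c\varepsilon}4\right)\le\frac{c\,r_0}{2(e^{\alpha cT/2}-1)}.\tag{19}$$

For the first claim, we may assume $r_0>\varepsilon$, since otherwise $F_T$ is empty. Take $I_t=\mathbf 1_{F_t}$. On $F_t$ we have $\Delta_t\ge c\varepsilon/2$, so $\mathsf d\ge c\varepsilon/2$, and (19) gives the claim. For the second claim, take $I_t=1$ and use $\mathbf Ef(\hat v_T)-f(x^*)\le\mathsf d$. ∎

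*Proof of Corollary 1.* It suffices to have $T\ge\frac2{\alpha c}\log(1+r_0/(\varepsilon\eta))$. For balanced noise, $\Lambda=O(n/K)$, and the arithmetic–geometric mean inequality gives

$$\nu M=O\left(\frac{\sigma^2}P+\frac nKM^2\right),\qquad\nu\sqrt{\frac L{c^3\varepsilon}}=O\left(\frac{\sigma^2}{Pc^2\varepsilon}+\frac nK\frac Lc\right).$$

Substituting these bounds into (7) proves the claim. ∎

## B Analysis for the Non-Convex Case

*Proof of Theorem 2.* Smoothness gives $2\langle\nabla f(x_t),g_t\rangle\ge\|g_t\|^2-L^2\|\bar e_t\|^2$. By (2) and (4),

$$\mathbf E[f(x_{t+1})\mid\mathcal F_t]\le f(x_t)-\frac\alpha2\|g_t\|^2+\frac{\alpha L^2}2\|\bar e_t\|^2+\frac{L\alpha^2}2\left(\Lambda\|g_t\|^2+\frac{\sigma^2}P\right).$$

Sum over $t<T$ and apply Lemma 3 with $\lambda=1$ and $I_t=1$:

$$\mathcal E_T\le\frac{2\Delta}{\alpha T}+\frac{L\alpha\sigma^2}P+C_0L^2\alpha^2\nu^2+\left(C_0L^2\alpha^2\Lambda^2+L\alpha\Lambda\right)\mathcal E_T.$$

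The last coefficient is at most $1/2$ when $c_0$ is small. Rearranging proves the theorem. ∎

*Proof of Corollary 2.* Choose

$$\alpha=\min\left\{\frac{c_0}{L\Lambda},\ \sqrt{\frac{P\Delta}{L\sigma^2T}},\ \left(\frac\Delta{L^2\nu^2T}\right)^{1/3}\right\}.$$

This gives the first bound. For balanced noise, let $A$ and $B$ be the two terms of (8). Then $(L\Delta\nu/T)^{2/3}=O(A^{2/3}B^{1/3})=O(A+B)$. ∎

## C An Example and the Lower Bounds

### C.1 Least Squares

Let the features be $a\sim N(0,I)$, and let the label noise $\chi\sim N(0,\sigma_0^2)$ be independent of $a$, with $\sigma_0>0$. Put $u=x-x^*$. The stochastic gradient is $ra$, where $r=\langle a,u\rangle-\chi$, and $\nabla f(x)=u$.

Let $\varrho^2=\|u\|^2+\sigma_0^2$. Given $r$, the vector $a$ is Gaussian with covariance

$$I-\frac{uu^\top}{\varrho^2}\succeq\frac{\sigma_0^2}{\varrho^2}I.$$

We can therefore write $a=a'+(\sigma_0/\varrho)a''$ in law, jointly with $r$, where $a''\sim N(0,I)$ is independent of $(r,a')$. Set $X=(r\sigma_0/\varrho)a''$ and $Z=ra'-u$.

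Given $Z$ and the other coordinates of $X$, the variable $X_i$ is a mixture of centered Gaussians. Unconditionally, it is $\sigma_0$ times a product of two independent standard Gaussians. Hence $s=\Omega(\sigma_0)$ and $\mathbf E\|X\|^2=n\sigma_0^2=:\sigma^2$.

The total variance is $\sigma^2+(n+1)\|u\|^2$, and $\mathbf E\langle X,Z\rangle=0$. Thus $\mathbf E\|Z\|^2=(n+1)\|\nabla f(x)\|^2$, so Assumption 1 holds with $\omega=0$ and $\kappa=n+1$.

### C.2 Proof of Theorem 3

Let $N=\lfloor n/K\rfloor-1$, so that $N\ge3$ and $N\ge n/(2K)$. Choose disjoint groups $B_0,\dots,B_N$ of $K$ coordinates each. We use three instances.

**A slow instance.** Let $\ell=\min\{L,1/(2\alpha T)\}$ and $f(x)=\frac\ell2\sum_{i\in B_0}(x_i-u)^2$, with $u$ chosen so that $f(0)=\Delta$. Without noise, the algorithm is gradient descent, and $\|g_t\|^2=2\ell\Delta(1-\alpha\ell)^{2t}$. Hence

$$\mathcal E_T\ge\min\left\{\frac{L\Delta}2,\frac\Delta{4\alpha T}\right\}.\tag{20}$$

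**A cycling instance.** Let $H\ge N$ be an integer with $H\alpha L\ge2$, and let $b>0$ satisfy $NKb^2\le L\Delta/3$. Choose slopes

$$b\ge b_1>\dots>b_N>(1-1/H)\,b.$$

Put $t_j=H-N+j$. Set $u_j=b_j/L$ if $t_j\alpha L\ge2$, and $u_j=t_j\alpha b_j+b_j/L$ otherwise. Define

$$f(x)=\sum_{j=1}^N\sum_{i\in B_j}\psi_j(x_i-u_j),\qquad\psi_j(0)=0,\qquad\psi_j'(y)=\max\{-b_j,\min\{b_j,Ly\}\}.$$

This function is non-negative and $L$-smooth. Since $u_j\le3b_j/L$, we have $f(0)\le\Delta$.

Split time into periods of $H$ steps. In the first $H-N$ steps of each period, add independent noise $\pm2Hb$ to each coordinate of $B_0$. In the other steps, add no noise. The variance is at most $4KH^2b^2$, and is zero if $H=N$.

We claim that every node sends $B_0$ in the noisy steps and $B_j$ at steps $t_j,t_j+H,t_j+2H,\dots$. We also claim that the coordinates of $B_j$ always remain at distance at least $b_j/L$ from $u_j$.

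Suppose that both claims hold before some step. The accumulated magnitude on $B_j$ is then $\alpha b_j$ times its waiting time, which is at most $H$. In a noisy step, $B_0$ is therefore selected and leaves no error.

In any other step, the group $B_j$ that is due has the longest waiting time $k\le H$. It strictly beats groups that have waited less, because $kb_j>(k-1)b$. Equal waiting times occur only in the first period, where $B_j$ has the largest slope among the unsent groups. So $B_j$ is selected.

Its first update moves its coordinates to $t_j\alpha b_j$. If $t_j\alpha L\ge2$, they then alternate between

$$t_j\alpha b_j\ge u_j+b_j/L\qquad\text{and}\qquad(t_j-H)\alpha b_j\le u_j-b_j/L.$$

Otherwise they alternate between

$$t_j\alpha b_j=u_j-b_j/L\qquad\text{and}\qquad(t_j+H)\alpha b_j\ge u_j+b_j/L.$$

This completes the induction. Consequently,

$$\mathcal E_T=K\sum_jb_j^2\ge\frac49NKb^2.\tag{21}$$

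**A noisy instance.** Suppose that $\alpha L<2/N$. Let $f(x)=\frac L2\|x\|^2$, with noise $X$ uniform on a centered cube and of variance $\sigma^2$. This noise is balanced. By (4),

$$\alpha\sum_{j=t+1}^{t+k}\bar X_j=x_t-x_{t+k}-\alpha\sum_{j=t}^{t+k-1}g_j,\qquad x_t=\frac{g_t}L-\bar e_t.$$

For $1\le k\le T/2$, take expected squared norms, average over $0\le t<T-k$, and apply Lemma 3. For an absolute constant $C_1\ge1$,

$$\frac{\alpha^2k\sigma^2}P\le C_1\left(\frac{\alpha^2N\sigma^2}P+\left(\frac1{L^2}+\alpha^2N^2+\alpha^2k^2\right)\mathcal E_T\right).$$

Choose $k=\lceil4C_1/(\alpha L)\rceil$, so that $k\ge2C_1N$. If $k\le T/2$, we obtain

$$\mathcal E_T=\Omega(L\alpha\sigma^2/P).\tag{22}$$

If $k>T/2$, then $\alpha LT=O(1)$, and (20) is already $\Omega(L\Delta)$.

**Combining the instances.** If $\alpha L\ge2/N$, use the noiseless cycling instance with $H=N$ and $NKb^2=L\Delta/3$. By (21), it gives $\mathcal E_T=\Omega(L\Delta)$, which suffices for both bounds. Assume from now on that $\alpha L<2/N$.

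For (a), either (20) is $\Omega(L\Delta)$, or the larger of (20) and (22) is

$$\Omega\left(\frac\Delta{\alpha T}+\frac{L\alpha\sigma^2}P\right)=\Omega\left(\frac{NL\Delta}T+\sqrt{\frac{L\Delta\sigma^2}{PT}}\right).$$

It remains to give the noiseless instances noise of the required form. In each of them, the selected magnitudes strictly exceed all others at each of the finitely many steps. Uniform noise on a sufficiently small cube therefore changes no selection. By continuity, it preserves the bounds up to a factor of $2$.

For (b), use the cycling instance with

$$H=\left\lceil\frac2{\alpha L}\right\rceil\le\frac3{\alpha L},\qquad Kb^2=\min\left\{\frac{L\Delta}{3N},\frac{\sigma^2}{4H^2}\right\}.$$

By (21), it gives $\mathcal E_T=\Omega(\min\{L\Delta,N\sigma^2\alpha^2L^2\})$. Taking the larger of this and (20) completes the proof, because

$$\max\left\{\frac\Delta{\alpha T},\ N\sigma^2\alpha^2L^2\right\}\ge\left(\frac\Delta{\alpha T}\right)^{2/3}\left(N\sigma^2\alpha^2L^2\right)^{1/3}=\left(\frac{\sqrt N\,L\Delta\sigma}T\right)^{2/3}.\qquad∎$$
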